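# Indirect Covering Subtree Beyond Trees: Nearly Tight Bounds for Pure Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the indirect covering subtree problem, a tree-shaped facility is placed in a network. The aim is to minimize its length plus the penalties of the customers it does not reach within their radii. On trees the problem can be solved in $O(n\log n)$ time (Spoerhase, 2010). That algorithm is a *pure dynamic program*: it combines sums of penalties by additions and minima, in a pattern that does not depend on the penalties. We determine how far such algorithms extend beyond trees.

There are graphs consisting of a tree and one further node on which every pure dynamic program needs $\Omega(n^{3/2})$ operations, even if all sums of penalties are free. In this model the bound is tight for treewidth two, up to a factor $O(\log^2n)$. For every fixed treewidth $k\ge3$ the worst case lies between $\Omega(n^k)$ and $O(n^k\log n)$. The lower bounds use no complexity hypothesis, but they concern pure programs only. At treewidth two this restriction is necessary: we give a real-number RAM algorithm that branches on comparisons of costs and takes $O(n\log^4n)$ time.

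## 1 Problem Definitions and Related Work

A *network* is a connected graph $G=(V,E)$ on $n$ nodes with edge lengths $c\ge0$ and node radii $\rho\ge0$. Its shortest-path distance is $d$. Every node $u$ is a customer with a penalty $\pi(u)\ge0$. A subgraph $Y$ *covers* $u$ if $d(u,Y)\le\rho(u)$. For $U\subseteq V$, let $p(U,Y)$ be the total penalty of the nodes of $U$ that $Y$ does not cover. The *indirect covering subtree problem* is to find a subtree $Y$ of $G$, possibly a single node, that attains
$$\operatorname{opt}(\pi):=\min_Y\ c(Y)+p(V,Y).$$
Admitting all connected subgraphs as facilities does not change this value.

A *pure program* for a network is a circuit that outputs $\operatorname{opt}(\pi)$ for all $\pi\ge0$. Each *source* holds a function $\gamma+t\cdot\pi$ with $\gamma\in\mathbb R$ and $t\in\mathbb Z^V$. Each *gate* has two incoming wires and computes their sum or their minimum. The *size* is the number of gates. Sources are free, and the circuit may depend arbitrarily on $G$, $c$ and $\rho$. This is the tropical circuit model [8], strengthened by the free sources.

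### 1.1 Related Work and Previous Results

Kim et al. [12] solve the problem on trees in two stages. They first compute $O(n)$ sums of penalties, over sets determined by the lengths and radii. They then evaluate a pure program of size $O(n)$ whose sources are edge lengths, these sums and their differences. Spoerhase [17] speeds up the first stage from $O(n\log^2n)$ to $O(n\log n)$ by subdividing the tree into two-terminal subtrees. He proves a matching lower bound on a real-number RAM and asks which other location problems on trees the technique can handle. We keep the problem and enlarge the class of networks, beginning with the two-terminal series-parallel graphs.

We know of no published bounds for this problem at treewidth two or more. Steiner trees and location problems on series-parallel graphs are treated in [18, 7]. The closest results for general treewidth concern connected $r$-domination in unweighted graphs [3] and $(k,r)$-center [10]. Their lower bounds on running time assume the exponential time hypothesis or its strong form. A refutation of these hypotheses was announced in 2026 (see [2]).

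Unconditional bounds for tropical circuits go back to Kerr's cubic bound for the min-plus matrix product [11]. Korhonen [14] and Kluk and Nederlof [13] prove bounds exponential in the width, for problems that have linear-size circuits at every fixed width. For our problem the width determines the exponent of $n$. That comparisons can beat pure programs is known for spanning trees [9].

### 1.2 Contribution and Outline of this Paper

We prove the worst-case bounds in the last two rows of the following table.

| Treewidth | Pure programs, lower bound | Pure programs, upper bound | Time on a real-number RAM |
|---|---|---|---|
| $1$ | | $O(n)$ [12] | $\Theta(n\log n)$ [17] |
| $2$ | $\Omega(n^{3/2})$ | $O(n^{3/2}\log^2n)$ | $O(n\log^4n)$ |
| fixed $k\ge3$ | $\Omega(n^k)$ | $O(n^k\log n)$ | |

The exponents for pure programs are therefore $1,\frac32,3,4,5,\dots$ The hard graphs of treewidth two become trees when one node is deleted, and those of treewidth three are planar. Since sources are free, no improvement of the first stage can keep the approach of [12, 17] near-linear on these graphs.

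We use several known ideas. Distance labels at separators appear in [3, 10], and range searching across separators is from [4]. Updating step functions in place follows [16]. Our single-crossing argument is a form of Monge searching [1]. Lemma 6 extends the Sidon set argument of Schnorr [15] and Gashkov and Sergeev [6] by a rank term, which is what we need at treewidth two.

Section 2 derives recurrences for treewidth two. Section 3 evaluates them with comparisons, and Section 4 evaluates them by a pure program. Section 5, which can be read on its own, proves the lower bound. Section 6 treats larger treewidth.

## 2 Recurrences for Series-Parallel Graphs

Let $G$ have treewidth at most two and let $n\ge3$. Complete $G$ to a 2-tree in linear time [18]. New edges get length $c(G)+1$, so they change no distance and occur in no optimal facility. A 2-tree arises from single edges by series and parallel compositions. Fix a binary *decomposition tree* that describes this, and assign every customer to one incident edge.

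A *part* $Q$ is the subgraph at a node of the decomposition tree, or its *complement*, which consists of the same two terminals and all other edges. A path can leave a part only through a terminal. Let $|Q|$ be the number of edges of $Q$ and $U_Q$ the set of customers assigned to them.

We orient $Q$ by calling one terminal $a$ the *anchor* and the other terminal $b$ the *free end*. The reverse orientation is $\bar Q$. Let $\mathcal Y_Q$ be the set of connected subgraphs of $Q$ that contain $a$ but not $b$. For $\varepsilon,\delta\in[0,\infty]$ put
$$\begin{aligned}
U_Q^\delta&:=\{u\in U_Q\mid \rho(u)<d(u,b)+\delta\},\\
P_Q(\varepsilon,\delta)&:=\textstyle\sum\{\pi(u)\mid u\in U_Q^\delta,\ \rho(u)<d(u,a)+\varepsilon\},\\
\mathrm{Out}_Q(\delta)&:=\min\{c(Y)+p(U_Q^\delta,Y)\mid Y\in\mathcal Y_Q\},\\
\mathrm{In}_Q(\delta)&:=\min\{c(Y)+p(U_Q,Y)\mid Y\in\mathcal Y_Q,\ d(b,Y)\le\delta\}.
\end{aligned}$$
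Thus $\mathrm{Out}$ may assume a facility node within distance $\delta$ of $b$, whereas $\mathrm{In}$ must supply one. The function $\mathrm{Out}_Q$ is nondecreasing, and it changes only just after the values $\rho(u)-d(u,b)$ with $u\in U_Q$. The function $\mathrm{In}_Q$ is nonincreasing, and it changes only at the values $d(b,x)$ with $x\in V(Q)$.

Let $D_Q$ be the least value of $c(Y)+p(U_Q,Y)$ over subgraphs $Y\subseteq Q$ that contain both terminals and have a terminal in every component. Let $C_Q$ be the same minimum with $Y$ connected. For two parts with the same free end put
$$M(Q,Q'):=\min_\varepsilon\min\{\mathrm{In}_Q(\varepsilon)+\mathrm{Out}_{Q'}(\varepsilon),\ \mathrm{Out}_Q(\varepsilon)+\mathrm{In}_{Q'}(\varepsilon)\}.$$

For a single edge all these values are immediate. Let $Q$ be composed of $Q_1$ and $Q_2$, and abbreviate the index $Q_i$ to $i$. For a parallel composition define
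$$\begin{aligned}
\mathrm{Out}^*(\delta)&:=\mathrm{Out}_1(\delta)+\mathrm{Out}_2(\delta),\\
\mathrm{In}^*(\delta)&:=\min_{\varepsilon\le\delta}\min\{\mathrm{In}_1(\varepsilon)+\mathrm{Out}_2(\varepsilon),\ \mathrm{Out}_1(\varepsilon)+\mathrm{In}_2(\varepsilon)\}.
\end{aligned}$$
For a series composition let $Q_1$ lead from $a$ to $w$ and $Q_2$ from $w$ to $b$. With $\ell:=d(w,b)$ define
$$\begin{aligned}
\mathrm{Out}^*(\delta)&:=\min\Big\{C_1+\mathrm{Out}_2(\delta),\ \min_\varepsilon\big(\mathrm{In}_1(\varepsilon)+P_2(\varepsilon,\delta)\big),\ \mathrm{Out}_1(\delta+\ell)+P_2(\infty,\delta)\Big\},\\
\mathrm{In}^*(\delta)&:=\min\Big\{C_1+\mathrm{In}_2(\delta),\ \min_{\varepsilon\le\delta-\ell}\big(\mathrm{In}_1(\varepsilon)+P_2(\varepsilon,\infty)\big)\Big\}.
\end{aligned}$$

**Lemma 1.** *Let $\lambda:=d(a,b)$ and $\kappa:=\min\{\mathrm{Out}^*(\lambda),\mathrm{In}^*(\infty)\}$. Then*
$$\mathrm{Out}_Q(\delta)=\min\{\mathrm{Out}^*(\delta),\kappa\},\qquad \mathrm{In}_Q(\delta)=\begin{cases}\mathrm{In}^*(\delta)&\text{if }\delta<\lambda,\\ \kappa&\text{otherwise.}\end{cases}$$
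*In the parallel case, $C_Q=\min\{C_1+D_2,D_1+C_2\}$ and $D_Q=D_1+D_2$. In the series case, $C_Q=C_1+C_2$ and $D_Q=\min\{C_1+D_2,\,D_1+C_2,\,M(Q_1,\bar Q_2)\}$.*

*Proof.* For any term on a right-hand side, the union of the minimizing subgraphs is admissible on the left and costs at most that term. For $\mathrm{Out}^*(\lambda)$ this uses that $a$ covers $U_Q\setminus U_Q^\lambda$.

Conversely, let $Y\in\mathcal Y_Q$, $Y_i:=Y\cap Q_i$ and $\mu:=d(b,Y)\le\lambda$. We show:

1. If $\delta\le\mu$, then $c(Y)+p(U_Q^\delta,Y)\ge\mathrm{Out}^*(\delta)$.
2. If $\mu<\lambda$, then $c(Y)+p(U_Q,Y)\ge\mathrm{In}^*(\mu)$.

For $\delta\ge\mu$ we have $p(U_Q^\delta,Y)=p(U_Q,Y)$. The two claims therefore give $c(Y)+p(U_Q,Y)\ge\kappa$, and the displayed formulas follow.

For the first claim, note that no customer of $U_Q^\delta$ is covered along a path through $b$, and that a path through $a$ can stop there. In the parallel case, a customer of $U_i^\delta$ covered by $Y$ is thus covered by $Y_i$. In the series case with $w\in Y$, the same reasoning gives the first term. Here the customers of $U_1\setminus U_Q^\delta$ are covered by $a$ or $w$.

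If $w\notin Y$, then $Y\subseteq Q_1$. Put $\varepsilon:=d(w,Y)$. The customers of $Q_2$ contribute $P_2(\varepsilon,\delta)$. An uncovered customer $u\in U_1\setminus U_Q^\delta$ reaches $b$ through $w$, so $d(u,w)+\ell+\delta\le\rho(u)$. If $\varepsilon\le\delta+\ell$, no such customer exists and we obtain the second term. Otherwise $P_2(\varepsilon,\delta)=P_2(\infty,\delta)$ and we obtain the third.

For the second claim, a shortest path from $b$ to $Y$ avoids $a$ and hence stays in $Q$. In the parallel case, suppose it ends in $Y_1$. Then every covered customer of $U_1$ is covered by $Y_1$, and every covered customer of $U_2^\mu$ is covered by $Y_2$. This gives $\mathrm{In}_1(\mu)+\mathrm{Out}_2(\mu)$. In the series case with $w\in Y$, the path ends in $Y_2$ and gives the first term. If $w\notin Y$, the path passes through $w$. Then $d(u,Y)=d(u,w)+\mu-\ell$ for all $u\in U_2$, which gives the second term.

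The formulas for $C_Q$ and $D_Q$ distinguish which of $Y_1,Y_2$ connect their terminals. The remaining case is a series composition with $w\notin Y$. It yields $M(Q_1,\bar Q_2)$ with $\varepsilon=d(w,Y)$, as in the parallel case of the second claim. ∎

Write $f\preceq g$ if $g-f$ is nondecreasing. Two such functions cross at most once.

**Lemma 2.** *For $0\le\varepsilon\le\varepsilon'\le\infty$ we have $0\preceq\mathrm{Out}_Q\preceq P_Q(\varepsilon,\cdot)\preceq P_Q(\varepsilon',\cdot)$.*

*Proof.* Let $\delta<\delta'$ and $W:=U_Q^{\delta'}\setminus U_Q^\delta$. From $\delta$ to $\delta'$, the function $P_Q(\varepsilon,\cdot)$ grows by the penalty of those $u\in W$ with $\rho(u)<d(u,a)+\varepsilon$. A subgraph that is optimal for $\mathrm{Out}_Q(\delta)$ contains $a$. Reusing it at $\delta'$ shows that $\mathrm{Out}_Q$ grows by at most the penalty of those $u\in W$ with $\rho(u)<d(u,a)$. ∎

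Consequently, the finite terms whose minimum is $\mathrm{Out}_Q$ form a chain under $\preceq$. The constant $\kappa$ comes first. The series terms follow in the order written, the middle ones by increasing $\varepsilon$.

## 3 An $O(n\log^4n)$ Algorithm

In a graph of fixed treewidth, distance queries take $O(\log n)$ time after linear preprocessing [5]. We also need fast access to the functions $P_Q$.

**Lemma 3.** *After $O(n\log^2n)$ preprocessing, any value $P_Q(\varepsilon,\delta)$ can be found in $O(\log^2n)$ time.*

*Proof.* The decomposition tree has maximum degree three, so we can split it recursively at balanced edges, to depth $O(\log n)$. Each of its edges corresponds to two terminals. When a component is split at an edge $e$ with terminals $v_1,v_2$, we store for each half the points $(\rho(u)-d(u,v_1),\rho(u)-d(u,v_2))$ of its customers $u$, weighted by $\pi(u)$. A layered range tree answers dominance sums on these points in $O(\log n)$ time. The part $G$ itself gets one more such tree.

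Let $Q$ be a side of the tree edge $f$. Visit the components that contain $f$. Take the half without $f$ from each, and both halves when $f$ is the splitting edge. The halves on the side of $Q$ partition $U_Q$. Customers of a half split off at $e$ reach $a$ and $b$ only through $v_1$ or $v_2$. Such a customer is therefore counted exactly if
$$\rho(u)-d(u,v_i)<\min\{d(v_i,a)+\varepsilon,\ d(v_i,b)+\delta\}\quad\text{for }i=1,2 .$$
This is one dominance query for each half. ∎

Split the decomposition tree into heavy paths $Q_0\subset\dots\subset Q_h$. Here $Q_0$ is an edge, and $Q_i$ is composed of $Q_{i-1}$ and a *light* part $L_i$ with $|L_i|\le|Q_{i-1}|$. The sizes $m:=|Q_h|$ sum to $O(n\log n)$ over all paths. We process the paths bottom-up, so the functions of each $L_i$ are available as sorted tables of length $O(|L_i|)$.

**Sweeping a heavy path.** An orientation of $Q_h$ orients all $Q_i$. A *sweep* applies Lemma 1 for $i=1,\dots,h$ to both orientations and finally tabulates the functions of $Q_h$.

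Consider a step with light part $L$, and let $r:=|L|$. By monotonicity, each minimum over $\varepsilon$ needs only $O(r)$ values. These are the distances from a terminal to the nodes of $L$, or else the residual radii of the customers of $L$ at a terminal, together with $\infty$.

We represent $\mathrm{In}$ by pairs $(\delta,v)$, so that $\mathrm{In}(x)$ is the least $v$ with $\delta\le x$. Every old pair is inherited as follows.

| Step | Inherited pair |
|---|---|
| parallel | $(\delta,\ v+\mathrm{Out}_L(\delta))$ |
| series, $L$ first | $(\delta,\ v+C_L)$ |
| series, $L$ second | $(\delta+\ell,\ v+P_L(\delta,\infty))$ |

This is correct because the increments are nondecreasing in $\delta$. The other terms of $\mathrm{In}^*$ and the pair $(\lambda,\kappa)$ give $O(r)$ *new* pairs. A balanced search tree with a global shift supports insertion, range addition and prefix minimum in $O(\log n)$ time. The step needs $O(r)$ such operations.

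The step evaluates $\mathrm{Out}$ at $O(r)$ arguments, which depend only on lengths and radii. Let $\sigma_i$ be the sum of $\ell$ over the steps up to $i$ of the third type. Give the argument $\delta$ of $\mathrm{Out}_{Q_i}$ the *key* $\delta+\sigma_i$. In the recurrence for $\mathrm{Out}^*$, the old and the new argument then have the same key. We sort the $O(m)$ keys needed by the whole sweep in advance. From step $i$ on we ignore keys below $\sigma_i$.

A segment tree stores for each key an additive constant and a *formula*. A formula is a term of some step that consists of constants, a light table and a function $P$. Range addition and range overwriting take $O(\log n)$ time. Evaluation at a key takes $O(\log^2n)$ time by Lemma 3.

To update $\mathrm{Out}$, we first perform $O(r)$ range additions to obtain the term that contains the old function. The other $O(r)$ terms are formulas. We insert those above it in the chain of Lemma 2 in increasing order. Each improves the current minimum on a prefix of the keys. We then insert those below it in decreasing order. Each improves a suffix. One binary search finds the interval to overwrite, so the step takes $O(r\log^3n)$ time.

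**Finding the optimum.** A facility that contains a terminal of $G$ is accounted for by $C_G$, $\mathrm{In}_G(\infty)$ or $\mathrm{In}_{\bar G}(\infty)$. For the other facilities we sweep each heavy path a second time.

Let $R_i$ be the complement of $Q_i$, with the same orientation. Then $R_{i-1}$ is composed of $R_i$ and $L_i$. We sweep $R_h,\dots,R_0$, admitting only subgraphs that avoid $V(R_h)$. The initial values of $\mathrm{In}$, $\mathrm{Out}$, $C$ and $D$ are infinite, and infinite terms are omitted. The proof of Lemma 2 is unchanged. Lemma 1 remains valid with the unrestricted tables of $L_i$. Indeed, a forbidden node of $L_i$ also belongs to $R_i$, and each term uses a shared node in both parts or in neither.

Every finite value $M(Q_i,R_i)$ bounds the cost of some facility from above. Conversely, let $Y$ avoid the terminals of $G$. Take a lowest part of the decomposition tree that contains $Y$ and has no terminal in $Y$. It is a series composition $Q_{i+1}$ whose middle node lies in $Y$. So $Y$ avoids $R_h$ and contains exactly one terminal of $Q_i$. A node of $Y$ nearest to the other terminal lies in $Q_i$ or in $R_i$. As in Lemma 1, the cost of $Y$ is at least $M(Q_i,R_i)$ for one orientation.

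It remains to minimize these values. The first half of $M(Q_i,R_i)$ is the least $v+\mathrm{Out}_{R_i}(\delta)$ over the pairs $(\delta,v)$ of $\mathrm{In}_{Q_i}$. If such a pair is inherited from $(\delta',v')$, then
$$v'+\mathrm{Out}_{R_{i-1}}(\delta')\le v+\mathrm{Out}_{R_i}(\delta).$$
For the three types of step, this follows respectively from the parallel term, the first series term and the third series term for $R_{i-1}$. Hence only the new pairs and the initial pair need to be examined. The second half of $M$ is symmetric. The positions of these pairs are known in advance, so each sweep can record the $O(m)$ values of $\mathrm{Out}$ that the other requires.

A heavy path thus takes $O(m\log^3n)$ time. Outside Lemma 3, costs are only added and compared. Recording the additions lets us recover the anchor and the edges behind the optimal value. We have proved the following.

**Theorem 4.** *On graphs of treewidth at most two, the indirect covering subtree problem can be solved in $O(n\log^4n)$ time on a real-number RAM.* ∎

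## 4 A Pure Program of Size $O(n^{3/2}\log^2n)$

In computing the optimal value above, only the binary searches make the course of the algorithm depend on the penalties. The search trees for $\mathrm{In}$ use minima and additions in a fixed pattern, and the values of $P$ are sources. It therefore suffices to replace the maintenance of $\mathrm{Out}$.

If $m\le\sqrt n$, we evaluate all terms at all keys with $O(m^2)$ gates. Otherwise we cut the sweep into $O(m/\sqrt n)$ *blocks*. Each block is a single step or has total light size at most $\sqrt n$. We show that $O(n\log n)$ gates carry the values at all keys across a block.

The tool is the following. Suppose that we have $O(n)$ ordered rows $\theta$ and want, at $O(n)$ keys $x$, the value
$$\min_\theta\Big(g_\theta(x)+\sum_u\pi(u)\,[\theta>\theta_u]\,[x>x_u]\Big).\tag{1}$$
Brackets denote indicators, and the $g_\theta$ are step functions with $O(n)$ steps in total. Scan the keys upwards and maintain a balanced binary tree over the rows. Each tree node holds an additive tag plus the minimum of its children. A step of $g_\theta$ replaces one leaf value. Passing $x_u$ adds $\pi(u)$ to $O(\log n)$ tags. So (1) needs $O(n\log n)$ gates.

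For a single step, the middle series term has the form (1), with the values of $\varepsilon$ as rows. The other terms need $O(1)$ gates per key.

Now consider a block of total light size at most $\sqrt n$. Let it lead from a part $H$ to a part $Q$ with free end $b$. Only $O(\sqrt n)$ keys are queried inside the block. We evaluate the recurrences directly at these keys with $O(n)$ gates. This provides all constants that occur in the terms of the block.

Unrolling the recurrence writes $\mathrm{Out}_Q$ as a minimum of $O(\sqrt n)$ terms. Each is $\mathrm{Out}_H$ or a formula, plus the step functions added in later steps. The term with $\mathrm{Out}_H$ needs $O(1)$ gates per key. Leave out, for the moment, the contribution of $U_H$ to the functions $P$. Then each other term has $O(\sqrt n)$ steps. Using suffix sums of the added functions, we tabulate all these terms with $O(n)$ gates. The terms to which $U_H$ does not contribute are then handled by (1) with an empty sum.

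The remaining terms arise in series steps whose first part is light. Number the steps in the order of the sweep, and let $w_i$ and $b_i$ be the middle node and the free end at step $i$. Index these terms by $(i,\varepsilon)$ in lexicographic order, with $\varepsilon=\infty$ for the third series term. At the argument $\delta$, the term $(i,\varepsilon)$ charges $u\in U_H$ exactly if
$$\rho(u)<d(u,w_i)+\varepsilon\quad\text{and}\quad\rho(u)<d(u,b_i)+\delta_i ,$$
where $\delta_i\ge\delta+d(b_i,b)$ is the argument at step $i$ with the same key. We instead charge $u$ exactly if
$$\rho(u)<d(u,w_{i'})+\varepsilon'\ \text{ for all indices }(i',\varepsilon')\ge(i,\varepsilon),\quad\text{and}\quad\rho(u)<d(u,b)+\delta .$$

No term increases under this change. On the other hand, the term $(i,\varepsilon)$ describes a subgraph $Y\in\mathcal Y_Q$ with $d(w_i,Y)\le\varepsilon$ that contains all later anchors. In particular, $Y$ contains $w_{i'}$ for every index with $i'>i$. Every customer that is no longer charged is thus covered by $Y$ or lies outside $U_Q^\delta$. So no term drops below $\mathrm{Out}_Q(\delta)$, and the overall minimum is unchanged. The modified terms have the form (1).

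Each sweep now uses $O(m\sqrt n\log n)$ gates. Summing over the heavy paths gives the following.

**Theorem 5.** *Every network of treewidth at most two has a pure program of size $O(n^{3/2}\log^2n)$.* ∎

## 5 A Nearly Matching Lower Bound

We examine a pure program near a penalty vector $\pi^*\ge0$ at which many facilities are optimal. Let $Z:=\{u\mid\pi^*(u)=0\}$. For a vector $t$ indexed by $V$, let $t'$ and $t''$ be its restrictions to $V\setminus Z$ and to $Z$. We use the same notation for sets of vectors. Let $A\subseteq\{0,1\}^V$ consist of the characteristic vectors of the uncovered sets of the facilities that are optimal at $\pi^*$.

**Lemma 6.** *Suppose that $a\mapsto a'$ is injective on $A$. Suppose also that $A$ is partitioned into at least two classes with the following property: if $a,b$ lie in different classes and $a'-b'=\tilde a'-\tilde b'$ for some $\tilde a,\tilde b\in A$, then $\tilde a=a$. Then every pure program has size at least*
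$$\frac14\sum_{\text{classes }K}\max\big\{1,\ \operatorname{rank}\{a''\mid a\in K\}\big\}.$$

*Proof.* Evaluate the program at $\pi^*$. At each minimum gate, delete any incoming wire that does not attain the minimum. Then delete everything that no longer leads to the output.

A *derivation from* a gate or source $g$ is a tree obtained by unfolding the circuit from $g$, following both wires at sum gates and one wire at minimum gates. Its vector is the sum of the coefficient vectors at its leaves. Let $T_g$ be the set of these vectors, and let $T$ be this set for the output. Unless stated otherwise, derivations start at the output.

For a fixed direction $\eta$ and small $s>0$, moving from $\pi^*$ to $\pi^*+s\eta$ changes the value at $g$ by $s\min_{t\in T_g}t\cdot\eta$. This follows by induction over the circuit. Hence
$$\min_{t\in T}t\cdot\eta=\min_{a\in A}a\cdot\eta\qquad\text{whenever }\eta''\ge0.\tag{2}$$
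Taking $\eta''=0$ shows that $T'$ and $A'$ have the same convex hull. Since $T'$ is integral and $A'$ consists of 0/1 vectors, $T'=A'$. Every derivation thus determines an element of $A$, and so a class.

Choose a positive vector $\zeta\in\mathbb R^Z$ whose entries are linearly independent over $\mathbb Q$. Define the *weight* $\omega(t):=t''\cdot\zeta$. Given $a\in A$, apply (2) with $\eta''=\zeta$. For $\eta'$ take a large multiple of a direction in which $a'$ is the unique minimum of $A'$. This yields
$$\omega(a)=\min\{\omega(t)\mid t\in T,\ t'=a'\}.\tag{3}$$

A *context* of $g$ is the vector of a derivation from which the subtree at one occurrence of $g$ has been removed. Let $X_g$ be the set of contexts, so that $T_g+X_g\subseteq T$. Call $g$ *low* if $|T_g'|=1$, *high* if $|X_g'|=1$, and *middle* if it is neither. Sources are low. The output is high and not low.

All derivations through a middle gate $g$ have the same class. To see this, take $t_1\ne t_2$ in $T_g'$ and $x_1\neq x_2$ in $X_g'$. Then
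$$(t_1+x_1)-(t_2+x_1)=(t_1+x_2)-(t_2+x_2),$$
so by hypothesis $t_1+x_1$ and $t_2+x_1$ have the same class. Symmetrically, changing the context preserves the class.

Call a wire *private* to a class if all derivations that use it have this class. Fix $a\in A$ and a derivation that attains (3). In it, choose a deepest occurrence of a gate $g$ that is high and not low. All occurrences below it that are not low are middle, so the wires entering them are private to the class of $a$. The same holds for the wires of the derivation that enter $g$:

- If $g$ is a sum gate, one of its inputs is not low and is therefore middle. Every derivation through $g$ uses this input.
- If $g$ is a minimum gate, the chosen input is middle or low. In the second case, every derivation using the wire has restriction $a'$, because $g$ is high.

Cut the derivation at $g$ and at the topmost low occurrences below $g$. Exchanging the context of $g$, or the subtree at one of these low occurrences $h$, does not change the restriction $a'$. By (3), each of these pieces has the least possible weight. So $\omega(a)$ is the sum of $\min\omega(X_g)$ and of the numbers $\min\omega(T_h)$.

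Associate with a wire from $h$ to $g$ the two numbers $\min\omega(T_h)$ and $\min\omega(X_g)$. We have shown that each class $K$ has a private wire, and that the numbers of its private wires span all $\omega(a)$, $a\in K$, over $\mathbb Q$. By the choice of $\zeta$, these weights span a space of dimension $\operatorname{rank}\{a''\mid a\in K\}$. So $K$ has at least half that many private wires. Each gate has at most two incoming wires, and the bound follows. ∎

We now construct the network. Let $q\ge2$ and $n:=3q^2+q+2$. Join two poles $s_1,s_2$ by $q$ *branches*
$$s_1,\ v^\beta_{-q},\dots,v^\beta_0,\dots,v^\beta_q,\ s_2\qquad(\beta=1,\dots,q).$$
The two outer edges of a branch have length $n$, and the others have length $1$. For $1\le i,j\le q$ add a node $z_{ij}$. Join it to $s_1$ by an edge of length $n+i$ and to $s_2$ by an edge of length $n+j$. The nodes $z_{ij}$ have radius $2n+q$, and all other nodes have radius $0$. The graph is series-parallel, and deleting $s_2$ leaves a tree.

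Let $\pi^*$ be $0$ at the nodes $z_{ij}$, $2$ at the centers $v_0^\beta$, and $1$ elsewhere. Then $\pi^*(V)\le n$. A subtree $Y$ costs $\pi^*(V)$ minus its *gain* $\pi^*(V(Y))-c(Y)$. If $Y$ uses an edge of length at least $n$, its gain is not positive. Otherwise its gain is $2$ if it contains a center, and at most $1$ if it does not. The optimal facilities are therefore the paths $Y(\beta,x,y)$ from $v^\beta_{-x}$ through the center to $v^\beta_y$, with $0\le x,y\le q$.

Form one class for each branch. The restriction $a'$ records exactly the node set of the facility, so it determines $a$. For facilities in different branches, $a'-b'$ is $-1$ on the first facility and $+1$ on the second. Any other pair with this difference must lie in the same two branches. Its members are then disjoint and equal the given facilities. So Lemma 6 applies.

The distance from $z_{ij}$ to $Y(\beta,x,y)$ is $2n+q+\min\{i-x,\,j-y\}$. Hence $z_{ij}$ is uncovered exactly if $i>x$ and $j>y$. For $0\le x,y<q$, these vectors form a triangular matrix with unit diagonal. Each of the $q$ classes thus has rank $q^2$, and every pure program has at least $q^3/4$ gates.

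**Theorem 7.** *For infinitely many $n$, there is a series-parallel network on $n$ nodes, consisting of a tree and one further node, for which every pure program has size $\Omega(n^{3/2})$.* ∎

## 6 Extension to Larger Treewidth

Fix $k\ge3$. Constants in this section may depend on $k$.

### 6.1 The Lower Bound

Let $q\ge2$ and $m:=q^2-1$. Consider a graph $H$ whose vertices are variables with values in $\{0,\dots,m\}$. A *test* is an indicator $[x<i]$, or a product $[x<i][y<j]$ for an edge $xy$ of $H$, where $1\le i,j\le m$. Consider an objective
$$\Phi=\sum_x\lambda_x\,x+\sum_{\text{tests }z}\pi^*(z)\,z$$
with positive coefficients. Indicators with other thresholds are constant and can be simplified away. We ignore additive constants.

**From an objective to a network.** Let $W:=1+m\sum_x\lambda_x+\sum_z\pi^*(z)$. All radii are $3W$. For each variable $x$, attach to a root $r$ a *leg* of $m$ edges of length $\lambda_x$. Each test $z$ becomes a node with penalty $\pi^*(z)$. For each factor $[x<i]$ of $z$, join this node to the tip of the leg of $x$ by an edge of length $3W-\lambda_x(m-i)$. Attach a leaf $z_0$ to $r$ at distance $3W$. The root, the leg nodes and $z_0$ have penalty $W$.

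The facility $\{r\}$ costs less than $W$, and all edges outside the legs have length at least $2W$. An optimal facility therefore avoids these edges and covers both $z_0$ and all leg nodes. It follows that it contains $r$ and consists of the first $x$ edges of each leg $x$. A path from a test node through another test node is longer than $3W$. So a test node is uncovered exactly if its test equals one, and the facility costs $\Phi$.

Deleting $r$ and $z_0$ leaves a subgraph of $H$ with edges replaced by parallel paths and with pendant paths attached. The network thus has treewidth at most $1+\max\{2,\operatorname{tw}H\}$. It is planar if $H$ is outerplanar.

**Enforcing a permutation.** Let $\sigma$ be a permutation of $\{0,\dots,m\}$ and put $\tau_j:=\sigma^{-1}(j)$. On a triangle $x,\bar x,y$ define
$$\Gamma:=3|x+\bar x-m|+2(y-m)+\sum_{j=0}^m\Big([y\le j]\big([x<\tau_j]+[\bar x<m-\tau_j]\big)+[y<j]\big([x\le\tau_j]+[\bar x\le m-\tau_j]\big)\Big).$$
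This is an objective with $O(m)$ tests, because
$$|x+\bar x-m|=x+\bar x-m+2\sum_{i=1}^m[x<i][\bar x<m+1-i].$$
Suppose $\bar x=m-x$. The $j$th summand of $\Gamma$ is then $2$ for $j>y$, is $[x\ne\tau_y]$ for $j=y$, and is $0$ for $j<y$. So $\Gamma=[y\neq\sigma(x)]$. Changing $\bar x$ by one changes the sum over $j$ by at most two. Hence $\Gamma=0$ if $\bar x=m-x$ and $y=\sigma(x)$, and $\Gamma\ge1$ otherwise.

**The objective.** Take $k$ *main* variables, each read as two digits in base $q$. For each main variable $x$ include $x+\sum_{i=1}^m[x<i]$, which is constant. Consider four permutations: the identity, the exchange of the two digits, the map $x\mapsto m-x$, and the product of the last two. Let $(\sigma_s,\sigma_s')$ for $s=1,\dots,16$ list all pairs of them.

For each pair of main variables $x,y$, build a ladder with rails $x=x^0,x^1,\dots,x^{16}$ and $y=y^0,y^1,\dots,y^{16}$. Put a copy of $\Gamma$, with its own auxiliary variable, on each rail edge. Choose its permutation so that the copies together enforce $x^s=\sigma_s(x)$ and $y^s=\sigma'_s(y)$. On rung $s\ge1$ put the tests $[x^s<iq][y^s<jq]$ for $1\le i,j<q$. All rung tests get the same positive penalty, so small that their total is below one.

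The graph $H$ is a $k$-clique with an outerplanar graph glued to each edge. It has treewidth $k-1$, and for $k=3$ it is outerplanar. The network has $\Theta(q^2)$ nodes.

Suppose that all copies of $\Gamma$ vanish. For a digit $\xi$ of $x$, a digit $\eta$ of $y$, and thresholds $1\le i,j<q$, the rungs contain the four products of $[\xi<i]$ or $[\xi\ge i]$ with $[\eta<j]$ or $[\eta\ge j]$. These quadruples partition the rung tests, and exactly one test in each equals one. So the rungs contribute a constant less than one. The optimal facilities therefore correspond to the $q^{2k}$ assignments of the $2k$ digits.

Let $a,b\in A$. For any two digit positions, the sum $a+b$ determines the multiset of the two digit pairs that occur there. We read it off the rung tests if the positions belong to different main variables, and off the tests $[x<i]$ otherwise. If the two assignments differ, fix a position where they do. Pairing it with every other position recovers both assignments. Thus $a+b$ determines $\{a,b\}$.

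Lemma 6 now applies with $Z=\emptyset$ and singleton classes. It gives at least $q^{2k}/4$ gates.

**Theorem 8.** *For each fixed $k\ge3$ and infinitely many $n$, there is a network on $n$ nodes, with treewidth at most $k$ and uniform radii, for which every pure program has size $\Omega(n^k)$. For $k=3$ the network is planar.* ∎

### 6.2 The Upper Bound

A connected graph of treewidth at most $k$ has an elimination tree. This is a rooted tree on $V$ in which every edge of $G$ joins a node to an ancestor. Moreover, the set $I$ formed by a node $w$ and its descendants is connected in $G$, and its neighborhood $S$ has at most $k$ nodes.

Merge sibling sets with the same neighborhood, two at a time. We obtain $O(n)$ *pieces* $(I,S)$ of two kinds.

- A *join* is the union of two pieces with the same $S$. Put $B:=S$.
- A *split* consists of a node $w$ and $O(1)$ pieces $(I_j,S_j)$ with $w\in S_j\subseteq B:=S\cup\{w\}$.

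At a split let $I_1$ be the largest child, or the empty set if there is none. Put $r:=|I\setminus I_1|$. The numbers $r$ sum to $O(n\log n)$.

A *state* of a piece is a map $\varphi\colon S\to V$ together with a partition of its set $N$ of fixed points. The node $\varphi(v)$ stands for a facility node nearest to $v$. Let $U^\varphi$ consist of those $u\in I$ with $\rho(u)<d(u,v)+d(v,\varphi(v))$ for all $v\in S$. The value $F$ of the state is the least $c(X)+p(U^\varphi,X)$ over subgraphs $X$ such that

- $N\cup(\varphi(S)\cap I)\subseteq V(X)\subseteq N\cup I$,
- every edge of $X$ has an end in $I$, and
- every component of $X$ meets $N$, and the components induce the given partition.

If $N=\emptyset$, then $X$ is empty and $F$ is a source or infinite. In this case put $\hat F:=F$. There are only $O(n^{k-1})$ other states.

For a facility $Y$, fix a shortest-path forest rooted at $V(Y)$, and let $\varphi_Y(v)$ be the root of $v$. If $V(Y)\not\subseteq I$, then $\varphi_Y$ and the edges of $Y$ with an end in $I$ induce a state. We compute values $\hat F$ with two properties:

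(A) $\hat F\ge F$ for all states.

(B) At the state induced by $Y$, the value $\hat F$ is at most $p(I,Y)$ plus the length of these edges.

A *combination* for a state extends $\varphi$ to $\psi\colon B\to V$ and chooses child states with the maps $\psi|_{S_j}$. If $\psi(w)=w$, it also chooses edges from $w$ to $N$. We require the following, omitting all references to $w$ at a join.

1. $\psi(B)\cap I_j\subseteq\psi(S_j)$ for all $j$, and $\psi(w)=w$ if $w\in\psi(B)$.
2. Either $\psi(w)\in I$, or $\psi(w)=\varphi(v)$ for some $v\in S$ on a shortest path from $w$ to $\varphi(v)$.
3. The child partitions and the chosen edges connect every fixed point of $\psi$ to $N$ and induce the given partition.

The value of the combination is the sum of the child values $\hat F$, the chosen edge lengths, and $\pi(w)[d(w,\psi(w))>\rho(w)]$. Let $\hat F$ be the least such value.

For (A), unite optimal subgraphs of the children with the fixed points of $\psi$ and the chosen edges. By Conditions 1 and 3, the union is admissible and contains $\psi(B)\cap I$. By Condition 2, a customer left uncharged on account of $\psi(w)$ is covered by the union or lies outside $U^\varphi$.

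For (B), take $\psi=\varphi_Y|_B$. A forest path that enters $I_j$ passes through $S_j$, and one that leaves $I$ passes through $S$. This gives Conditions 1 and 2. Condition 3 holds because $Y$ is connected.

A join has $O(1)$ combinations per state. At a split there are $O(r)$ choices of $\psi(w)$ in $\varphi(S)\cup(I\setminus I_1)$. To handle the other choices, group the nodes $x\in I_1$ by the set of $u\in I\setminus I_1$ with $d(u,w)+d(w,x)\le\rho(u)$. There are at most $r+1$ groups. Within a group, the charge for $w$ and the values $F$ of the children $j\ne1$ do not depend on $x=\psi(w)$. Also, if the conditions hold for one $x\in I_1\setminus\varphi(S)$, they hold for all $x\in I_1$.

We may therefore minimize $\hat F$ over a group separately in each child. Property (A) persists with the $x$ that is best for the first child. Property (B) persists because values only decrease. The group minima for states with a fixed point take $O(n^{k-1})$ gates in total. For states without one, the value is constant on the group. A split thus takes $O(n^{k-1}r)$ gates.

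Finally, every facility has a highest node $w$ and lies in the set $I$ of its split. At each split, enumerate the maps $\psi$ with $\psi(w)=w$ and $\psi(S)\subseteq I$ that satisfy Condition 1. To the sum of the child values add one source, the penalty of those $u\notin I$ with $\rho(u)<d(u,v)+d(v,\psi(v))$ for all $v\in S$. By (A), each finite result bounds the cost of a facility from above. By (B), the least result is $\operatorname{opt}(\pi)$.

At most $k-1$ nodes of $S$ lie in $S_1$. By Condition 1, each other node of $S$ has $O(r)$ possible images once $\psi|_{S_1}$ is fixed. So there are $O(n^{k-1}r)$ maps. Summing over the pieces gives the following.

**Theorem 9.** *For each fixed $k\ge3$, every network of treewidth at most $k$ has a pure program of size $O(n^k\log n)$.* ∎

## 7 Concluding Remarks

We have determined the exponent of pure dynamic programming for the indirect covering subtree problem at every fixed treewidth. Adding one node to a tree can already force superlinear size, although the problem itself stays near-linear on all graphs of treewidth two. By the lower bound of [17], the running time in Theorem 4 can be improved by at most a factor $O(\log^3n)$ on the real-number RAM considered there.

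Three questions remain open. Can that factor be removed? Do outerplanar graphs, which exclude the construction of Section 5, have pure programs of near-linear size? And how much can unrestricted algorithms save at treewidth three, where Theorem 8 says nothing about them?
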